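\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Optimal Dynamic and Strongly Convex Regret\\ for Online Convex Optimization with Dueling Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization with dueling feedback, the learner pays the loss at two points and sees one noisy bit that compares them. For links with a nonzero slope at the origin and a bounded second derivative, Lu et al.\ (2026) obtained $\mathcal O(T^{3/4}(1+P_T/D)^{1/2})$ dynamic regret for convex losses, and $\tO(T^{2/3})$ static and adaptive regret for strongly convex losses. We improve these rates for the same losses and links. For convex losses, an efficient algorithm attains $\tO(T^{3/4}(1+P_T/D)^{1/4})$ dynamic regret without knowing the path length $P_T$. For $\sigma$-strongly convex losses, a new interval regret transfer to bandit convex optimization gives $\tO(\sqrt T/\sigma)$ static and adaptive regret, with no smoothness assumption. A lower bound shows that, up to logarithms, the first rate is optimal in $T$ and $P_T$, and the second is optimal in $T$ and $\sigma$ for $\sigma\ge T^{-1/4}$.
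\end{abstract}

\section{Introduction}

Many learning systems are tuned by asking which of two candidates is better. Search engines compare rankers in this way \citep{yue2009}, and reinforcement learning agents are trained on human choices between trajectories \citep{christiano2017}. The tuned parameter is often continuous, and the preferences behind the answers drift over time.

Early theory for continuous dueling treated a fixed objective \citep{yue2009,kumagai2017}, or measured regret through preference probabilities \citep{lu2022}. \citet{lu2026} introduced the adversarial model studied here, in which regret is measured on the convex losses themselves. Their Duel-To-First-Order (DTFO) reduction compares two points at distance $\delta$ from a center and passes a gradient estimate to a first-order method. Their transfer theorem bounds the regret on an interval $I$ by the regret of that method plus $\mathcal O(\delta|I|)$. Table~\ref{tab:results} lists the resulting rates, which to our knowledge are the best known in this model. Appendix~\ref{app:related} discusses related work. No matching lower bounds accompany these rates, so we ask:
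\begin{center}
\emph{What are the optimal static, dynamic, and adaptive regret rates under dueling feedback?}
\end{center}
There are two obstacles. First, the term $\delta|I|$ comes both from smoothing the loss and from the nonlinearity of the link. Bandit algorithms with $\sqrt T$ regret avoid the smoothing cost, but they expect unbiased values of a convex function, and the link destroys convexity. Second, the best radius depends on the unknown path length. One bit cannot serve experts with different radii, and large radii are too expensive to use in a constant fraction of the rounds. We address the first obstacle with a new reduction, and the second with an algorithm that learns its radius.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An interval regret transfer to bandit feedback} (Section~\ref{sec:dtb}). The Duel-To-Bandit (DTB) wrapper turns any bandit convex optimization algorithm into a dueling algorithm. Theorem~\ref{thm:transfer} covers all intervals and comparator paths, and under strong convexity it has no bias term.
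\item \textbf{Square-root regret for strongly convex losses} (Section~\ref{sec:consequences}). Static and adaptive regret improve from $\tO(T^{2/3})$ to $\tO(\sqrt T)$. \citet{lu2026} reach $\sqrt T$ only for static regret, and need smooth losses and a bounded third derivative of the link to do so.
\item \textbf{Optimal dynamic regret with unknown path length} (Section~\ref{sec:dynamic}). The exponent of $1+P_T/D$ drops from $1/2$ to $1/4$. The earlier bound is linear in $T$ once $P_T/D\ge\sqrt T$. Ours stays sublinear until $P_T/D$ is within logarithmic factors of $T$.
\item \textbf{Matching lower bounds} (Section~\ref{sec:lower}). One construction matches every row of Table~\ref{tab:results}, even for a learner that knows the link.
\end{itemize}

\paragraph{Technical Novelty.}
\begin{itemize}
\item \textbf{A convex surrogate that contains the link.} We contract the bandit action toward its mean and add a known quadratic to the comparison bit. The result is an unbiased observation of an exactly convex function (Lemma~\ref{lem:surrogate}). Strong convexity absorbs its error at the comparator.
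\item \textbf{Trying a larger radius without a start-up cost.} A fast gradient learner that starts at the position of a slow one loses little against it, however far the slow one moves (Lemma~\ref{lem:coupling}). This lets us test every radius on every time scale.
\item \textbf{An almost homogeneous link.} A link close to $z\mapsto z^{1-\theta}$ hides a mean gradient of order $\theta$ behind a signal of order $\theta^2$, at all query distances at once.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Loss class}&\textbf{Benchmark}&\textbf{\citet{lu2026}}&\textbf{This work}&\textbf{Lower bound}\\
\midrule
Convex&Static / Adaptive&$T^{3/4}$&already optimal&$T^{3/4}$\\
Convex&Dynamic, $P_T$ unknown&$T^{3/4}S^{1/2}$&$T^{3/4}S^{1/4}$ (Theorem~\ref{thm:dynamic})&$T^{3/4}S^{1/4}$\\
Strongly convex&Static&$T^{2/3}$&$\sqrt T/\sigma$ (Theorem~\ref{thm:static})&$\sqrt T/\sigma$\\
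Strongly convex&Adaptive&$T^{2/3}$&$\sqrt T/\sigma$ (Theorem~\ref{thm:adaptive})&$\sqrt T/\sigma$\\
\bottomrule
\end{tabular}
\caption{Regret under Assumption~\ref{ass:link}, with $S=1+P_T/D$. Logarithms and the dependence on $d,D,G,M,\gamma$ are omitted. The $T^{2/3}$ entries are for fixed $\sigma$. The lower bounds come from Theorem~\ref{thm:lower}, with $T^{-1/4}\le\sigma\le1/4$ in the last two rows. Theorems~\ref{thm:static} and~\ref{thm:dynamic} use polynomial-time algorithms, and Theorem~\ref{thm:adaptive} does not.}
\label{tab:results}
\end{table}

\section{Preliminaries}

\paragraph{Online Setup and Assumptions.}
We use the model of \citet{lu2026}. The domain $\K\subset\mathbb R^d$ is convex and compact, contains the unit ball $\mathbb B_d$, and has diameter $D\ge2$. The losses $f_1,\dots,f_T$, with $T\ge2$, are fixed before play starts. They are $G$-Lipschitz and $\sigma$-strongly convex on $\K$, where $\sigma=0$ means convex. Norms are Euclidean, $\Pi_\K$ is the projection onto $\K$, and $\ell_T=1+\log T$. The letter $C$ without indices denotes a universal constant that may change between occurrences.

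\paragraph{Dueling Feedback.}
In round $t$ the learner queries $(w_t^+,w_t^-)\in\K^2$ and receives $o_t\in\{-1,+1\}$. Given the past and the query, the mean of $o_t$ is $\rho(f_t(w_t^+)-f_t(w_t^-))$.

\begin{assumption}[Link]\label{ass:link}
The link $\rho:\mathbb R\to[-1,1]$ is odd, $\rho'(0)=-\gamma<0$, and $|\rho''|\le M$ on $[-2G,2G]$.
\end{assumption}

Our algorithms use $T,\K,\gamma,\sigma$ and the upper bounds $G,M>0$. They do not know $\rho$. Put $\psi=-\rho/\gamma$ and $\kappa=M/\gamma$. Then, for $|z|\le2G$,
\begin{equation}\label{eq:link}
|\psi''(z)|\le\kappa,\qquad|\psi'(z)-1|\le\kappa|z|,\qquad|\psi(z)-z|\le\tfrac\kappa2z^2 .
\end{equation}

\paragraph{Regret.}
The \emph{query loss} of round $t$ is the average of $f_t(w_t^+)$ and $f_t(w_t^-)$. For a fixed interval $I\subseteq[1,T]$ and fixed comparators $\mathbf u=(u_t)$ in $\K$, let
\[
\Reg(\mathbf u,I)=\E\sum_{t\in I}\Bigl[\frac{f_t(w_t^+)+f_t(w_t^-)}2-f_t(u_t)\Bigr].
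\]
The adaptive regret $\Reg_A(I)$ is the maximum of this quantity over constant sequences. The static regret is $\Reg_S(T)=\Reg_A([1,T])$. The dynamic regret is $\Reg_D(\mathbf u,T)=\Reg(\mathbf u,[1,T])$, and the path length is $P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}}$.

\section{DTB Reduction Framework}\label{sec:dtb}

Section~\ref{sec:wrapper} defines the wrapper, Section~\ref{sec:surrogate} identifies the losses seen by its base algorithm, and Section~\ref{sec:transfer} transfers regret. Full proofs are in Appendix~\ref{app:dtb}.

\subsection{Dueling-to-bandit wrapper}\label{sec:wrapper}

A \emph{bandit algorithm} $\mathcal A$ draws a random action $x_t\in\K$ and then receives one noisy loss value. Set
\[
\lambda_0=\min\Bigl\{\frac1D,\frac1{\kappa GD}\Bigr\}\le\frac12,\qquad B=\frac2\gamma+3G .
\]

\begin{algorithm}[ht]
\caption{Duel-To-Bandit (DTB) wrapper}\label{alg:dtb}
\begin{algorithmic}[1]
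\Require Bandit algorithm $\mathcal A$ on $\K$, contraction $0<\lambda\le\lambda_0$.
\For{$t=1,\dots,T$}
\State Draw $T$ independent samples from the current action distribution of $\mathcal A$, without playing them. Let $y_t$ be their average.
\State Draw the action $x_t$ of $\mathcal A$ with fresh randomness.
\State Query $w_t^+=y_t+\lambda(x_t-y_t)$ and $w_t^-=y_t$, and observe $o_t$.
\State Give $\mathcal A$ the value $\widehat b_t=B^{-1}\bigl[(1-o_t)/\gamma+\tfrac12\kappa G^2\lambda^2\norm{x_t-y_t}^2\bigr]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{An exactly convex surrogate}\label{sec:surrogate}

For $x\in\K$ define
\begin{gather*}
h_t(x)=f_t\bigl(y_t+\lambda(x-y_t)\bigr)-f_t(y_t),\\
\phi_t(x)=\psi(h_t(x))+\tfrac12\kappa G^2\lambda^2\norm{x-y_t}^2,\qquad b_t(x)=\frac{\phi_t(x)+1/\gamma}B .
\end{gather*}
These functions depend on the past through $y_t$, but they are determined before $x_t$ is drawn. Thus $\mathcal A$ faces an adaptive adversary.

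\begin{lemma}[Convex surrogate]\label{lem:surrogate}
The function $b_t$ is convex and $1/D$-Lipschitz, with values in $[0,1]$. The observation $\widehat b_t$ lies in $[0,1]$, and its mean given the past, $y_t$ and $x_t$ is $b_t(x_t)$. For every $x\in\K$,
\begin{equation}\label{eq:sandwich}
h_t(x)\le\phi_t(x)\le h_t(x)+\kappa G^2\lambda^2\norm{x-y_t}^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof outline]
On the range of $h_t$, the function $\psi$ is nondecreasing and $\psi''\ge-\kappa$. Since $h_t$ is convex and $G\lambda$-Lipschitz, the added quadratic cancels any concavity of $\psi\circ h_t$. It also dominates the Taylor error in \eqref{eq:link}.
\end{proof}

\subsection{Unified interval regret transfer}\label{sec:transfer}

\begin{theorem}[DTB interval regret transfer]\label{thm:transfer}
Under Assumption~\ref{ass:link}, for every fixed interval $I$ and fixed comparator sequence $\mathbf u$, Algorithm~\ref{alg:dtb} satisfies
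\begin{equation}\label{eq:transfer}
\Reg(\mathbf u,I)\le\frac B\lambda\,\E\sum_{t\in I}\bigl[b_t(x_t)-b_t(u_t)\bigr]
+\Bigl(\kappa G^2\lambda-\frac\sigma4\Bigr)_+D^2|I|+\frac{GD|I|}{\sqrt T}.
\end{equation}
\end{theorem}

\begin{proof}[Proof outline]
The query loss is $f_t(y_t)+h_t(x_t)/2$. Since $y_t$ is nearly the mean of $x_t$, Jensen's inequality makes $\E h_t(x_t)$ nearly nonnegative, so its coefficient can be raised from $1/2$ to $1/\lambda$. Use the left side of \eqref{eq:sandwich} at $x_t$. At $u_t$, use the right side together with strong convexity.
\end{proof}

The middle term of \eqref{eq:transfer} replaces the term $\mathcal O(\delta|I|)$ of DTFO. When $\sigma>0$, it vanishes for a value of $\lambda$ that does not depend on $T$.

\section{Consequences of the DTB Wrapper: Algorithms and Regrets}\label{sec:consequences}

In this section $\sigma>0$, and we set
\[
\lambda=\min\Bigl\{\lambda_0,\frac\sigma{4\kappa G^2}\Bigr\},\qquad
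B_\sigma=\frac B\lambda=\Bigl(\frac2\gamma+3G\Bigr)\max\Bigl\{D,\ \kappa GD,\ \frac{4\kappa G^2}\sigma\Bigr\}\ge GD .
\]
For a unit vector $e$ we have $\sigma\le f_t(e)+f_t(-e)-2f_t(0)\le2G$. Hence $B_\sigma=\mathcal O(1/\sigma)$ for fixed $D,G,M,\gamma$.

\subsection{Strongly convex losses: static regret}

We use the following result as a black box.

\begin{fact}[{\citealp{bakhtiari2026}, main theorem with its affine preprocessing}]\label{fact:bco}
For every convex body $\K\subset\mathbb R^d$, horizon $n$ and $\beta\in(0,1/2)$, there is a bandit algorithm with the following guarantee. Let an adaptive adversary choose convex losses $b_t:\K\to[0,1]$. Let the observations be $b_t(x_t)+\xi_t$, where, conditionally on the past, the loss and the learner's current randomness, $\E\xi_t=0$ and $\E e^{\xi_t^2}\le2$. Then, with probability at least $1-\beta$,
\[
\sum_{t=1}^nb_t(x_t)-\inf_{u\in\K}\sum_{t=1}^nb_t(u)\le Cd^{3/2}\sqrt n\,\log^6(2dn/\beta).
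\]
The algorithm runs in polynomial time, given separation and gauge oracles and inner and outer balls for $\K$.
\end{fact}

\begin{theorem}[Static regret for strongly convex losses]\label{thm:static}
Under Assumption~\ref{ass:link}, DTB applied to the algorithm of Fact~\ref{fact:bco} runs in polynomial time and satisfies
\[
\Reg_S(T)\le CB_\sigma\,d^{3/2}\sqrt T\,\log^6(2dT).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:surrogate}, the noise $\xi_t=\widehat b_t-b_t(x_t)$ is conditionally centered, has absolute value at most $1$, and has conditional variance at most $1/4$. Hence $\E e^{\xi_t^2}\le1+(e-1)/4\le2$ conditionally. Apply Fact~\ref{fact:bco} with $n=T$ and $\beta=1/(10T)$. Its failure event adds at most $1$ to the expected bandit regret. In \eqref{eq:transfer}, the middle term is zero and the last term is at most $B_\sigma\sqrt T$.
\end{proof}

\subsection{Strongly convex losses: adaptive regret}

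Fact~\ref{fact:bco} gives no guarantee on subintervals. Appendix~\ref{app:adaptive} derives one from it using clipped exploration by optimization \citep{lattimore2021,liu2025}. The resulting algorithm works on a net whose size is exponential in $d$.

\begin{lemma}[Interval regret under bandit feedback]\label{lem:interval}
There is a bandit algorithm with the following guarantee. Let an adaptive adversary choose convex $1/D$-Lipschitz losses $b_t:\K\to[0,1]$, and let the observations lie in $[0,1]$ with conditional mean $b_t(x_t)$. Then, for every fixed interval $I$ and fixed $u\in\K$,
\[
\E\sum_{t\in I}[b_t(x_t)-b_t(u)]\le Cd^2\sqrt T\log^7(2dT).
\]
\end{lemma}

\begin{theorem}[Adaptive regret for strongly convex losses]\label{thm:adaptive}
Under Assumption~\ref{ass:link}, one run of DTB applied to the algorithm of Lemma~\ref{lem:interval} satisfies
\[
\max_I\Reg_A(I)\le CB_\sigma\,d^2\sqrt T\,\log^7(2dT).
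\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:surrogate} verifies the hypotheses of Lemma~\ref{lem:interval}. Substitute its bound into \eqref{eq:transfer}.
\end{proof}

\section{Convex Losses and Unknown Path Length}\label{sec:dynamic}

We now assume only convexity. Section~\ref{sec:probes} describes two ways to spend a comparison, and Section~\ref{sec:challengers} combines them into an algorithm. Full proofs are in Appendices~\ref{app:technical} and~\ref{app:dynamic}. Set
\[
\Lambda=2GD(1+\kappa G),\qquad F_t=\frac{f_t}\Lambda,\qquad H=\max\Bigl\{1,\frac{2dD}{\gamma\Lambda}\Bigr\},\qquad\eps_0=\Bigl(\frac{H^2}T\Bigr)^{1/4}.
\]
Each normalized loss $F_t$ varies by at most $1$ on $\K$. We assume $\eps_0\le1$, since otherwise every algorithm satisfies the bound of Theorem~\ref{thm:dynamic}.

\subsection{Gradient and difference probes}\label{sec:probes}

Let $x,y\in\K$ and $0<\delta\le1$. Each probe uses one comparison, whose outcome we call $o$.
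\begin{itemize}
\item $\mathrm{Grad}(x,\delta)$ draws $U$ uniformly from the unit sphere, queries $w^\pm=(1-\delta)x\pm\delta U$, and returns $\widehat g=-d\,oU/(2\gamma\Lambda\delta)$. This is the estimator of \citet{lu2026}.
\item $\mathrm{Diff}(x,y,\delta)$ sets $n=\lceil D/\delta\rceil$ and $z_i=x+(i/n)(y-x)$. It draws $i$ uniformly from $\{1,\dots,n\}$, queries $(z_{i-1},z_i)$, and returns $\widehat\Delta=-no/(\gamma\Lambda)$.
\end{itemize}

\begin{lemma}[Probe bounds]\label{lem:probes}
Both probes query points of $\K$. In a round with normalized loss $F$, the following hold.
\begin{enumerate}
\item[(a)] $D\norm{\widehat g}\le H/\delta$, and $F(x)-F(u)\le\ip{\E\widehat g}{x-u}+\delta$ for all $u\in\K$. The normalized query loss of $\mathrm{Grad}$ is at most $F(x)+\delta$.
\item[(b)] $|\widehat\Delta|\le H/\delta$, and $|\E\widehat\Delta-(F(x)-F(y))|\le\delta$. The expected normalized query loss of $\mathrm{Diff}$ is at most $(F(x)+F(y))/2$.
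\end{enumerate}
\end{lemma}

\subsection{Challengers and optimal dynamic regret}\label{sec:challengers}

The algorithm runs in phases. A phase of \emph{level} $\eps$ keeps one gradient learner for each radius $\delta_k=2^k\eps\le1$, $k\ge0$. Learner $0$ is the \emph{base}, and the others are \emph{challengers}. The level doubles when the challengers have measurably outperformed the base. \citet{zhang2026} uses this doubling principle for multi-armed bandits.

Challengers sleep most of the time. Set
\[
q_0=\tfrac12,\qquad q_k=\frac1{4k(k+1)},\qquad p_k=\frac{2^{-k}}{3(1+\lfloor\log_2T\rfloor)}\qquad(k\ge1),
\]
so that $\sum_{k\ge1}q_k\le1/4$. The \emph{schedule} of challenger $k$ is drawn as follows. For each power of two $l\le T$, cut the time axis into consecutive blocks of length $l$, and mark each block independently with probability $p_k$. A mark keeps the challenger awake during that block and the next two blocks of the same length. Write $Z_t^k=1$ if the challenger is awake in round $t$, and $Z_t^k=0$ otherwise. A union bound gives
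\begin{equation}\label{eq:awake}
\E Z_t^k\le2^{-k}=\eps/\delta_k .
\end{equation}

\begin{algorithm}[ht]
\caption{Dueling gradient descent with challengers}\label{alg:dynamic}
\begin{algorithmic}[1]
\For{phases $j=0,1,\dots$, until $T$ rounds have been played}
\State Set $\eps\gets\eps_j:=2^j\eps_0$, $W\gets0$, and $x^k\gets0$ for all learners. Draw fresh schedules.
\While{$W<16\eps T$ and rounds remain}
\State Draw one task independently: $(\mathrm{grad},k)$ with probability $q_k$ for $k\ge0$, $(\mathrm{diff},k)$ with probability $q_k$ for $k\ge1$, and ``idle'' otherwise.
\If{the task is idle or belongs to a sleeping challenger}
\State Query $(x^0,x^0)$.
\ElsIf{the task is $(\mathrm{grad},k)$}
\State $x^k\gets\Pi_\K\bigl(x^k-D^2\delta_k^3H^{-2}\,\mathrm{Grad}(x^k,\delta_k)\bigr)$.
\ElsIf{the task is $(\mathrm{diff},k)$}
\State $W\gets W+\mathrm{Diff}(x^0,x^k,\delta_k)$.
\EndIf
\State Set $x^k\gets x^0$ for each challenger $k$ that slept in this round.
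\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

A phase with $\eps>1/2$ has no challengers and lasts until round $T$, so the level never exceeds $1$. The algorithm keeps $\mathcal O(\log T)$ learners and uses one comparison and at most one projection per round.

\begin{theorem}[Dynamic regret with unknown path length]\label{thm:dynamic}
Under Assumption~\ref{ass:link}, for every fixed comparator sequence $\mathbf u$ and $S=1+P_T/D$, Algorithm~\ref{alg:dynamic} satisfies
\[
\Reg_D(\mathbf u,T)\le C\Lambda\sqrt H\;T^{3/4}\min\bigl\{S,\ \ell_T^4\,S^{1/4}\bigr\}.
\]
For fixed $D,G,M,\gamma$, the dynamic regret is therefore $\tO(\sqrt d\,T^{3/4}(1+P_T/D)^{1/4})$. The same run has static regret $\mathcal O(\sqrt d\,T^{3/4})$.
\end{theorem}

\begin{proof}[Proof outline]
The ideal radius is $\eps_*\approx\eps_0S^{1/4}$. In a phase with $\eps\ge\eps_*$, the base has regret $\mathcal O(\eps T)$. If such a phase ends, the gain over the base pays for the next phase, and the total telescopes to $\mathcal O(\eps_*T)$. In a phase with $\eps<\eps_*$, the challenger of radius $\eps_*$ recovers about a fraction $\eps/\eps_*$ of the base's regret in excess of $\eps_*T$. The threshold $16\eps T$ is therefore reached before that regret exceeds $\tO(\eps_*T)$.
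\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\K=\mathbb B_d$, $G=M=1$, $\gamma=1/2$, $0\le\sigma\le1/4$, $0\le P\le2(T-1)$, and $S=1+P/2$. There is a link satisfying Assumption~\ref{ass:link}, depending only on $T$ and $P$, with the following property. For every algorithm, even one that knows the link, $\sigma$ and $P$, there are $1$-Lipschitz $\sigma$-strongly convex losses and comparators with $P_T\le P$ such that
\[
\Reg_D(\mathbf u,T)\ge\frac1C\min\Bigl\{T^{3/4}S^{1/4},\ \frac{\sqrt{ST}}\sigma\Bigr\}.
\]
Here $1/0=\infty$. For $P=0$, the bound applies to static regret and hence to $\max_I\Reg_A(I)$.
\end{theorem}

\begin{proof}[Proof outline]
The function $\psi(z)=z(1+z^2/\theta^2)^{-\theta/2}$ has a bounded second derivative, and $\psi(z/2)=2^{\theta-1}\psi(z)+\mathcal O(\theta^2)$ uniformly in $z$. The adversary mixes one loss with half of an oppositely tilted loss, at odds $2^{\theta-1}:1$. Exchanging their roles reverses a mean slope of order $\theta$, but changes the mean of each bit by only $\mathcal O(\theta^2)$. The direction thus stays hidden for about $\theta^{-4}$ rounds. Appendix~\ref{app:lower} gives the details.
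\end{proof}

Together with Theorems~\ref{thm:static} and~\ref{thm:adaptive} and the convex bound of \citet{lu2026}, this identifies the minimax static and adaptive regret in fixed dimension as $\widetilde\Theta(\min\{T^{3/4},\sqrt T/\sigma\})$. The hard losses are linear or quadratic, so smoothness of the losses alone cannot improve these rates.

\section{Conclusion}

For links with a bounded second derivative, we determined the dependence of convex dynamic regret on the horizon and the unknown path length, up to logarithms. We also determined the dependence of static and adaptive regret on the horizon and the strong convexity parameter. Three questions are not settled here. Our lower bound does not address the dimension, and our strongly convex bounds have larger powers of $d$ than the $T^{2/3}$ bounds they improve. The algorithm of Theorem~\ref{thm:adaptive} is not efficient. Finally, the lower bound is a worst case over links, and it does not exclude faster rates for a particular link.

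\appendix

\section{Related Works}\label{app:related}

\paragraph{Continuous Dueling.}
The closest work is \citet{lu2026}, from which we take the model, the form of the interval transfer, and the gradient estimator. \citet{yue2009} and \citet{lu2022} prove $T^{3/4}$-type bounds on preference regret, the latter with a square-root dependence on the path length. \citet{kumagai2017} analyzes the composition of link and loss and obtains $\tO(\sqrt T)$ regret for one fixed smooth, strongly convex loss. Reductions from dueling to value feedback go back to \citet{ailon2014}, whose main setting has a linear link.

\paragraph{Bandit Convex Optimization.}
Polynomial-time $\tO(\sqrt T)$ algorithms for value feedback are due to \citet{bubeck2021}, \citet{fokkema2024}, \citet{bakhtiari2026} and \citet{he2026}. Contracting a point toward a reference and dividing by the contraction is a device of the kernel surrogate of \citet{bubeck2021}, and adding a quadratic is the usual way to convexify a weakly convex function. DTB combines the two to remove the link bias. \citet{hu2016} prove lower bounds for methods restricted to a biased gradient oracle. Theorem~\ref{thm:lower} applies to all dueling algorithms.

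\paragraph{Non-stationary Bandits.}
With one-point value feedback, \citet{zhao2021} obtain $T^{3/4}(1+P_T)^{1/4}$ regret for known $P_T$ and $T^{3/4}(1+P_T)^{1/2}$ for unknown $P_T$. \citet{liu2025} improve the rate for known $P_T$ and obtain square-root interval regret with a factor $d^{5/2}$. Random exploration on several time scales appears in \citet{auer2019} and \citet{wei2021}. \citet{zhang2026} attains near-optimal switching regret for multi-armed bandits by doubling a main learner's rate once subroutines have gained enough over it. Algorithm~\ref{alg:dynamic} shares this outline. In our setting, both the challengers' updates and the measured gains are biased, and Lemma~\ref{lem:coupling} takes the place of a prior that favors the main learner.

\section{Technical Lemmas}\label{app:technical}

We record a standard maximal inequality and then prove the probe bounds. Below, $\E_t$ denotes expectation given the information available before step $t$.

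\begin{lemma}[Maximal inequality]\label{lem:drift}
Let $\xi_t\le1$ be adapted and $\beta_t$ predictable, with $\E_t[\xi_t+\xi_t^2]\le\beta_t$. For fixed $s$, let $Q=\max_{t\ge s-1}\sum_{i=s}^t(\xi_i-\beta_i)\ge0$. Then $\Pr(Q>z)\le e^{-z}$ for $z\ge0$, and so $\E Q\le1$.
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, we have $\E_te^{\xi_t}\le e^{\beta_t}$. Thus $\exp\sum_{i=s}^t(\xi_i-\beta_i)$ is a nonnegative supermartingale started at $1$. Apply Ville's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
All queries are convex combinations of points of $\K$. The bounds on $\norm{\widehat g}$ and $|\widehat\Delta|$ follow from the definition of $H$ and from $n\le2D/\delta$. Write $f=\Lambda F$.

(a) For $\norm v\le1$, the point $(1-\delta)x+\delta v$ is within $\delta D$ of $x$. This bounds the query loss. Let $V$ be uniform on $\mathbb B_d$ and let $z=(1-\delta)x+\delta V$. Lemma~1 of \citet{lu2026} applies to any convex $G$-Lipschitz loss and any ball of radius $\delta\le1$ inside $\K$. It states that
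\[
\Bigl\|\E\Bigl[-\frac{d\,oU}{2\gamma\delta}\Bigr]-\E\nabla f(z)\Bigr\|\le\frac{2d}{d+1}\kappa G^2\delta .
\]
Lipschitzness and convexity give, almost surely,
\[
f(x)-f(u)\le GD\delta+\ip{\nabla f(z)}{z-u}\le2GD\delta+\ip{\nabla f(z)}{x-u}.
\]
Taking expectations gives $f(x)-f(u)\le\Lambda\ip{\E\widehat g}{x-u}+2GD\delta+2\kappa G^2D\delta$. The last two terms sum to $\Lambda\delta$.

(b) The increments $a_i=f(z_{i-1})-f(z_i)$ sum to $f(x)-f(y)$ and satisfy $|a_i|\le GD/n\le G\delta$. Since $\Lambda\E\widehat\Delta=\sum_i\psi(a_i)$, \eqref{eq:link} bounds the bias of $\widehat\Delta$ by $\kappa G^2D^2/(2n\Lambda)\le\delta$. For the query loss, average the inequalities $F(z_i)\le(1-i/n)F(x)+(i/n)F(y)$.
\end{proof}

\section{Proofs for the DTB Reduction}\label{app:dtb}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

We drop the index $t$. The function $h$ is convex and $G\lambda$-Lipschitz, and $h(y)=0$. Hence
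\[
|h(x)|\le G\lambda\norm{x-y}\le r:=\min\{G,1/\kappa\}.
\]
By \eqref{eq:link}, on $[-r,r]$ we have $0\le\psi'\le2$, and $\psi(z)+\kappa z^2/2$ is convex. For $x_\theta=\theta x+(1-\theta)x'$ with $\theta\in[0,1]$, it follows that
\begin{align*}
\psi(h(x_\theta))&\le\psi\bigl(\theta h(x)+(1-\theta)h(x')\bigr)\\
&\le\theta\psi(h(x))+(1-\theta)\psi(h(x'))+\tfrac12\kappa G^2\lambda^2\,\theta(1-\theta)\norm{x-x'}^2 .
\end{align*}
Also
\[
\norm{x_\theta-y}^2=\theta\norm{x-y}^2+(1-\theta)\norm{x'-y}^2-\theta(1-\theta)\norm{x-x'}^2 .
\]
Multiply this identity by $\kappa G^2\lambda^2/2$ and add it to the inequality. This proves that $\phi$ is convex.

Next, $|\psi(h(x))-h(x)|\le\frac12\kappa G^2\lambda^2\norm{x-y}^2$ by \eqref{eq:link}, which gives \eqref{eq:sandwich}. The Lipschitz constant of $\phi$ is at most $2G\lambda+\kappa G^2\lambda^2D\le3G\lambda\le B/D$. The quadratic term is at most $G/2$, so $\widehat b\in[0,1]$. Since $|\psi|\le1/\gamma$, also $b\in[0,1]$. Finally, the conditional mean of $-o/\gamma$ is $\psi(h(x))$. \qed

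\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $\E_t$ condition on the past and on $y_t$, and put $\bar x_t=\E_tx_t$. The point $y_t$ averages $T$ independent samples from $\K$ with mean $\bar x_t$, so $\E\norm{y_t-\bar x_t}\le D/\sqrt T$. By Jensen's inequality,
\[
\E_th_t(x_t)\ge h_t(\bar x_t)\ge-G\lambda\norm{y_t-\bar x_t}.
\]
Since $0\le1/\lambda-1/2\le1/\lambda$, this and \eqref{eq:sandwich} give
\begin{align*}
\E_t\frac{f_t(w_t^+)+f_t(w_t^-)}2
&=f_t(y_t)+\frac1\lambda\E_th_t(x_t)-\Bigl(\frac1\lambda-\frac12\Bigr)\E_th_t(x_t)\\
&\le f_t(y_t)+\frac1\lambda\E_t\phi_t(x_t)+G\norm{y_t-\bar x_t}.
\end{align*}
Strong convexity gives $h_t(u_t)\le\lambda[f_t(u_t)-f_t(y_t)]-\frac\sigma2\lambda(1-\lambda)\norm{u_t-y_t}^2$. Using $\lambda\le1/2$ and \eqref{eq:sandwich}, we obtain
\[
f_t(y_t)-f_t(u_t)\le-\frac1\lambda\phi_t(u_t)+\Bigl(\kappa G^2\lambda-\frac\sigma4\Bigr)\norm{u_t-y_t}^2 .
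\]
Add the last two displays and use $\phi_t(x_t)-\phi_t(u_t)=B[b_t(x_t)-b_t(u_t)]$. Summing over $I$ and taking expectations proves \eqref{eq:transfer}. \qed

\section{Proof of Lemma~\ref{lem:interval}}\label{app:adaptive}

We first extract exploratory distributions from Fact~\ref{fact:bco} by a change of measure, as in the lower bounds of \citet{foster2021}. We mix them over scales, following \citet{bubeck2016} and \citet{lattimore2020}. A minimax argument then gives an algorithm \citep{lattimore2021,xu2023}, and a floor on its weights gives interval regret \citep{liu2025}.

Let $\mathcal L$ be the convex set of convex $1/D$-Lipschitz functions $\K\to[0,1]$. Let $A=Cd^{3/2}\log^6(2dT)\ge1$. We take $C$ so large that the bound of Fact~\ref{fact:bco} with $\beta=1/(10T)$ is at most $A\sqrt n$ for all $n\le2A^2T^2$. Put
\[
\eps=A\sqrt{d/T},\qquad J=32A^2/\eps .
\]
If $\eps>1/4$, the trivial bound $T$ proves the lemma. We therefore assume $1/T\le\eps\le1/4$.

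\paragraph{Step 1: One scale.}
Fix $b\in\mathcal L$ and $r\in[1/T,1]$. We claim that some distribution $\pi_r$ on $\K$ satisfies
\begin{equation}\label{eq:onescale}
\int b\,d\pi_r\le\min b+2r,\qquad
\int(g-b)^2d\pi_r\ge\frac{r^2}{8A^2}\quad\text{for all $g\in\mathcal L$ with $\min g\le\min b-2r$}.
\end{equation}
Consider the algorithm of Fact~\ref{fact:bco}, run for $n=\lceil A^2/r^2\rceil\le2A^2/r^2$ rounds on a fixed loss $g$ with $N(0,1/4)$ noise. This noise has $\E e^{\xi^2}=\sqrt2$. Let $\mathbb P_g$ be the law of the run and $\widehat\pi$ the empirical distribution of its actions. With $\mathbb P_g$-probability at least $1-\beta$, we have $\int g\,d\widehat\pi\le\min g+r$. Let $\pi_r$ be the mean of $\widehat\pi$ under $\mathbb P_b$. The first claim follows because $\beta\le r$.

Suppose that $\min g\le\min b-2r$ but $\zeta:=\int(g-b)^2d\pi_r<r^2/(8A^2)$. The chain rule gives $\mathrm{KL}(\mathbb P_b\|\mathbb P_g)=2n\zeta\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. With $\mathbb P_g$-probability at least $0.9$,
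\[
\int g\,d\widehat\pi\le\min b-r\le\int b\,d\widehat\pi-r,\qquad\text{and hence}\qquad\int(g-b)^2d\widehat\pi\ge r^2 .
\]
The last event therefore has $\mathbb P_b$-probability at least $0.4$. This gives $\zeta\ge0.4r^2$, a contradiction.

\paragraph{Step 2: All scales.}
For each $i\ge1$ with $r_i=2^i\eps\le1$, give $\pi_{r_i}$ the weight $2^{-i}$. Put the remaining weight on a minimizer of $b$, and call the mixture $\pi$. There are at most $\log_2T$ scales, so $\int b\,d\pi\le\min b+2\eps\log_2T$.

Let $g\in\mathcal L$ and $\Gamma=\min b-\min g$. If $\Gamma\ge4\eps$, choose $i$ with $2r_i\le\Gamma<4r_i$. Then \eqref{eq:onescale} gives $\int(g-b)^2d\pi\ge\eps r_i/(8A^2)\ge\Gamma/J$. In all cases, $\Gamma\le4\eps+J\int(g-b)^2d\pi$.

Fix a $D/T$-net $\mathcal N\subset\K$ with $|\mathcal N|\le(3T)^d$, and round $\pi$ to $\mathcal N$. Rounding changes the value of a function in $\mathcal L$ by at most $1/T$. The old value of $(g-b)^2$ is thus at most twice the new value plus $8/T^2$. So for every $b\in\mathcal L$ there is a distribution $\pi$ on $\mathcal N$ with
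\begin{equation}\label{eq:allscales}
\int b\,d\pi-\min g\le\alpha+2J\int(g-b)^2d\pi\quad\text{for all }g\in\mathcal L,\qquad
\alpha:=(2\log_2T+5)\eps+\frac{8J}{T^2}.
\end{equation}

\paragraph{Step 3: One round.}
Let $\omega=1/(T|\mathcal N|)$, and let $\mathcal P$ be the set of distributions on $\mathcal N$ whose weights are all at least $\omega$. A \emph{rule} consists of a distribution $\pi$ on $\mathcal N$ and an update $p'(\cdot\mid x,y)\in\mathcal P$ for each $x\in\mathcal N$ and $y\in\{0,1\}$. We claim that for every $p\in\mathcal P$, some rule satisfies
\begin{equation}\label{eq:oneround}
\int g\,d\pi-g(u)-J\,\E_{x\sim\pi,\;y\sim\mathrm{Ber}(g(x))}\log\frac{p'(u\mid x,y)}{p(u)}\le\alpha+\frac{2J}T
\qquad\text{for all }(g,u)\in\mathcal L\times\mathcal N .
\end{equation}
Parametrize rules by $\pi(x)$ and $w(x,y,u)=\pi(x)p'(u\mid x,y)$. These variables range over a compact polytope. The left side of \eqref{eq:oneround} is continuous and convex on it, because $-\pi\log(w/\pi)$ is the perspective of a convex function and $\omega\pi\le w\le\pi$. By the minimax theorem \citep{fan1953}, it suffices to find, for each finitely supported prior on $(g,u)$, a rule for which \eqref{eq:oneround} holds on average.

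Given the prior, let $\nu$ be the law of $u$, $g_u=\E[g\mid u]$ and $b=\E g$. These functions lie in $\mathcal L$. Take $\pi$ from \eqref{eq:allscales}. Let $p'$ be $1-1/T$ times the posterior law of $u$ given $(x,y)$, plus $\omega$ at each point. The posterior is chosen arbitrarily for observations of probability zero. Bayes' rule and Pinsker's inequality give
\begin{align*}
\E\log\frac{p'(u\mid x,y)}{p(u)}
&\ge\log\Bigl(1-\frac1T\Bigr)+\mathrm{KL}(\nu\|p)+\E\,\mathrm{KL}\bigl(\mathrm{Ber}(g_u(x))\,\|\,\mathrm{Ber}(b(x))\bigr)\\
&\ge-\frac2T+2\,\E\int(g_u-b)^2d\pi .
\end{align*}
Moreover, $\E g(u)=\E g_u(u)\ge\E\min g_u$. Averaging \eqref{eq:allscales} over $g=g_u$ proves the claim.

\paragraph{Step 4: The algorithm.}
Start from the uniform distribution $p_1$. In round $t$, take a rule satisfying \eqref{eq:oneround} for $p_t$ and draw $x_t\sim\pi$. Draw a bit $y$ whose mean is the observed value, and set $p_{t+1}=p'(\cdot\mid x_t,y)$. The bit is conditionally $\mathrm{Ber}(b_t(x_t))$. Since \eqref{eq:oneround} holds for all $g$, it applies to an adaptively chosen $b_t$. For $u\in\mathcal N$ and $I=[s,e]$, the logarithms telescope:
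\[
\E\sum_{t\in I}[b_t(x_t)-b_t(u)]\le\alpha T+2J+J\,\E\log\frac{p_{e+1}(u)}{p_s(u)}\le\alpha T+2J+J\log\frac1\omega .
\]
Rounding an arbitrary $u\in\K$ to $\mathcal N$ adds at most $1$. We have $\eps T=A\sqrt{dT}$, $J=32A\sqrt{T/d}$ and $\log(1/\omega)\le(d+1)\log(3T)$. The total is therefore at most $CA\sqrt{dT}\log(2T)$. \qed

\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

Appendix~\ref{app:coupling} compares each challenger with the base and with the comparator. Appendices~\ref{app:credit} and~\ref{app:lag} give two bounds for a single phase, and Appendix~\ref{app:sum} sums over phases. All losses are normalized.

\subsection{Setup and comparison of learners}\label{app:coupling}

Fix a phase of level $\eps$ and condition on the history before it. Sums over time start at its first round. For the analysis, let the phase continue until round $T$ with the stopping test ignored, and let $\tau$ be the round in which it actually ends. The continuation is well defined because the losses are fixed in advance. We include the schedules in the initial $\sigma$-field, so that $Z_t^k$ is predictable and $\tau$ is a stopping time.

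Let $x_t^k$ be the iterates at the start of round $t$, and $W_t$ the value of $W$ at its end. Define
\[
\eta_k=\frac{q_k\delta_k^3}{H^2},\qquad\Delta_t^k=F_t(x_t^0)-F_t(x_t^k),\qquad R_t=\sum_{i\le t}\bigl[F_i(x_i^0)-F_i(u_i)\bigr].
\]
For $k\ge1$ we have $q_k8^k\ge1$ and $q_k4^k\ge1/2$. Since $H^2\le\eps^4T$, it follows that
\begin{equation}\label{eq:rates}
2\eta_0\le\eta_k\le1,\qquad1/\eta_k\le\eps T,\qquad2^k/\eta_k\le2\eps T .
\end{equation}
For an interval $I$, let $P_I$ be the path length of $(u_t)_{t\in I}$.

\begin{lemma}[Base and challengers]\label{lem:coupling}
The base satisfies $\E R_\tau\le\frac32\eps T+2SH^2/\eps^3$. Moreover, fix a challenger $k$, a round $s$ and $z\ge0$. Given the schedules, each of the following holds with probability at least $1-e^{-z}$, simultaneously for all intervals $I$ that start at $s$.
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{t\in I}Z_t^k\Delta_t^k\ge-9\delta_k\sum_{t\in I}Z_t^k-\frac{4(z+1)}{\eta_k}$.
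\item[(ii)] If $k$ is awake throughout $I$ and $P_I\le D$, then $\displaystyle\sum_{t\in I}\bigl[F_t(x_t^k)-F_t(u_t)\bigr]\le3\delta_k|I|+\frac{2(z+1)}{\eta_k}$.
\end{enumerate}
\end{lemma}

The last term in (i) is paid once, however many times the challenger wakes during $I$.

\begin{proof}
Let $a_t^k=D\delta_k^3H^{-2}\widehat g$ if learner $k$ makes a gradient probe in round $t$, and $a_t^k=0$ otherwise. The base, and each awake challenger, moves to $\Pi_\K(x_t^k-Da_t^k)$. For these learners and every predictable $v\in\K$, Lemma~\ref{lem:probes}(a) gives
\begin{equation}\label{eq:step}
\norm{a_t^k}\le1,\qquad\E_t\norm{a_t^k}^2\le\eta_k\delta_k,\qquad
\E_t\ip{a_t^k}{(x_t^k-v)/D}\ge\eta_k\bigl[F_t(x_t^k)-F_t(v)-\delta_k\bigr].
\end{equation}
For vectors $a,e$ of norm at most $1$, put $\xi(a,e)=\frac14(\norm{e-a}^2-\norm e^2)=-\frac12\ip ae+\frac14\norm a^2$. Then $|\xi|\le\frac34\norm a$, and so
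\begin{equation}\label{eq:xi}
\xi\le1,\qquad\xi+\xi^2\le-\tfrac12\ip ae+\norm a^2 .
\end{equation}

\emph{Tracking the comparator.} Let $\xi_t=Z_t^k\,\xi(a_t^k,(x_t^k-u_t)/D)$, with the convention $Z_t^0=1$. Projection is nonexpansive, and $\norm{x-u_{t+1}}^2-\norm{x-u_t}^2\le2D\norm{u_{t+1}-u_t}$ for $x\in\K$. On an interval where learner $k$ is awake, telescoping therefore gives
\begin{equation}\label{eq:telescope}
\sum_{t\in I}\xi_t\ge-\tfrac14(1+2P_I/D).
\end{equation}
For $k=0$, \eqref{eq:step} gives $\E_t\xi_t\le-\frac{\eta_0}2[F_t(x_t^0)-F_t(u_t)-\frac32\eps]$. Optional stopping and \eqref{eq:telescope} yield $\E R_\tau\le\frac32\eps T+S/\eta_0$, which is the first claim.

For $k\ge1$, \eqref{eq:step} and \eqref{eq:xi} show that Lemma~\ref{lem:drift} applies with
\[
\beta_t=-Z_t^k\,\frac{\eta_k}2\bigl[F_t(x_t^k)-F_t(u_t)-3\delta_k\bigr].
\]
With probability at least $1-e^{-z}$, every interval in (ii) then has $-\sum_I\beta_t\le z-\sum_I\xi_t\le z+\frac34$. This proves (ii).

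\emph{Comparison with the base.} Now let $e_t=(x_t^k-x_t^0)/D$, $a_t=a_t^k-a_t^0$ and $\xi_t=Z_t^k\,\xi(a_t,e_t)$. At most one learner probes in a round, so $\norm{a_t}^2=\norm{a_t^k}^2+\norm{a_t^0}^2\le1$. If $Z_t^k=1$, nonexpansiveness gives $\norm{e_{t+1}}\le\norm{e_t-a_t}$. If $Z_t^k=0$, then $e_{t+1}=0$. In both cases $\norm{e_{t+1}}^2-\norm{e_t}^2\le4\xi_t$. Hence $\sum_I\xi_t\ge-\frac14$ for every interval.

When $Z_t^k=1$, apply \eqref{eq:step} to learner $k$ with $v=x_t^0$, and to the base with $v=x_t^k$. Adding the two inequalities gives
\[
\E_t\ip{a_t}{e_t}\ge-(\eta_k-\eta_0)\Delta_t^k-(\eta_k\delta_k+\eta_0\eps).
\]
Also $\E_t\norm{a_t}^2\le\eta_k\delta_k+\eta_0\eps\le3(\eta_k-\eta_0)\delta_k$, by \eqref{eq:rates}. By \eqref{eq:xi}, Lemma~\ref{lem:drift} applies with
\[
\beta_t=Z_t^k\,\frac{\eta_k-\eta_0}2\,(\Delta_t^k+9\delta_k).
\]
With probability at least $1-e^{-z}$, we get $\sum_I\beta_t\ge-z-\frac14$ for all $I$ starting at $s$. Since $\eta_k-\eta_0\ge\eta_k/2$, this proves (i).
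\end{proof}

\subsection{A completed phase pays for the next one}\label{app:credit}

Define the true gains of the challengers, and two error terms, by
\[
\Gamma_t^k=q_k\sum_{i\le t}Z_i^k\Delta_i^k,\qquad\Gamma_t=\sum_{k\ge1}\Gamma_t^k,\qquad
N=\sum_{k\ge1}\max_t(-\Gamma_t^k)_+,\qquad Y=\max_t|W_t-\Gamma_t| .
\]

\begin{lemma}[Regret of one phase]\label{lem:phase}
We have $\E N\le5\eps T$ and $\E Y\le\eps T$. The expected regret of the phase is at most
\[
\E R_\tau+10\eps T-24\eps T\,\Pr(W_\tau\ge16\eps T).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:coupling}(i) from the first round of the phase and integrate over $z$. With \eqref{eq:awake} and \eqref{eq:rates}, this gives
\[
\E\max_t(-\Gamma_t^k)_+\le q_k(9\eps T+8/\eta_k)\le17q_k\eps T .
\]
Summing over $k$ bounds $\E N$.

By Lemma~\ref{lem:probes}(b), the conditional mean of $W_t-W_{t-1}$ differs from $\Gamma_t-\Gamma_{t-1}$ by at most $\sum_{k\ge1}q_kZ_t^k\delta_k$. By \eqref{eq:awake}, these errors sum to at most $\eps T/4$ in expectation. The martingale part of $W$ has variance at most $T\sum_{k\ge1}q_kH^2/\delta_k^2\le TH^2/(16\eps^2)$. By Doob's inequality, its expected maximal absolute value is at most $H\sqrt T/(2\eps)\le\eps T/2$. Thus $\E Y\le\eps T$.

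By Lemma~\ref{lem:probes}, the conditional expected query loss in round $t$ is at most
\[
F_t(x_t^0)+\frac\eps2+\sum_{k\ge1}q_kZ_t^k\Bigl[(\delta_k-\Delta_t^k)-\frac12\Delta_t^k\Bigr].
\]
By optional stopping and \eqref{eq:awake}, the expected regret of the phase is at most $\E R_\tau+\eps T-\frac32\E\Gamma_\tau$. We always have $\Gamma_\tau\ge-N$ and $\Gamma_\tau\ge W_\tau-Y$. Therefore
\[
\Gamma_\tau\ge16\eps T\,\mathbf 1\{W_\tau\ge16\eps T\}-N-Y .
\]
Taking expectations completes the proof.
\end{proof}

\subsection{A phase ends before the base falls far behind}\label{app:lag}

\begin{lemma}[Detection]\label{lem:detect}
For every challenger $k$ of the phase,
\[
\E R_\tau\le Ck^2\ell_T\Bigl(\delta_kT+\frac{SH^2}{\delta_k^3}\Bigr)+C\ell_T^2\,\eps T .
\]
\end{lemma}

\begin{proof}
Put $L=1+\log(2T^2)$ and $\Theta=7L/\eta_k\ge1$.

\emph{Segments on which the base lags.} Greedily split the rounds of the continued phase into maximal intervals with $P_I\le D$. Each interval except the last, together with the next comparator move, has path length greater than $D$. So there are at most $S$ such intervals.

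Scan each interval from left to right, and close a \emph{segment} as soon as the base's regret since the previous cut reaches $\Theta$. One round changes the regret by at most $1$. Hence each segment has base regret in $[\Theta,2\Theta]$, and each unfinished piece has base regret below $\Theta$. List the segments in order as $I_1,I_2,\dots$, and let $\nu$ be the number that end before round $\tau$. Then
\begin{equation}\label{eq:segments}
R_\tau\le1+\Theta S+2\Theta\nu .
\end{equation}

\emph{The challenger is awake on many segments.} For a segment $I_i$, let $l$ be the power of two with $l\le|I_i|<2l$. Let $\chi_i$ indicate that, in the schedule of $k$, the block of length $l$ containing the first round of $I_i$ is marked. If $\chi_i=1$, then $k$ is awake throughout $I_i$. Two segments with the same $l$ start at least $l$ rounds apart, so distinct segments use distinct marks.

The base trajectory in the continued phase is determined by the rounds with task $(\mathrm{grad},0)$ and by the directions and answers in those rounds. Since the losses are fixed, this trajectory is independent of the schedules. Conditionally on it, the segments are fixed and the $\chi_i$ are independent $\mathrm{Ber}(p_k)$ variables. Apply Lemma~\ref{lem:drift} with $\xi_i=-\chi_i/2$ and $\beta_i=-p_k/4$. We obtain a variable $Q\ge0$ with $\E Q\le1$ such that $p_kn/4\le Q+\frac12\sum_{i\le n}\chi_i$ for all $n$ at once. Taking $n=\nu$ and writing $m=\sum_{i\le\nu}\chi_i$ gives
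\begin{equation}\label{eq:count}
\nu\le(4Q+2m)/p_k .
\end{equation}

\emph{Each such segment produces a gain.} Let $\mathcal G$ be the event that (i) and (ii) of Lemma~\ref{lem:coupling} hold for all intervals with $z=L-1$. A union bound over starting rounds gives $\Pr(\mathcal G^c)\le1/T$. On $\mathcal G$, part (ii) shows that each segment with $\chi_i=1$ satisfies
\[
\sum_{t\in I_i}Z_t^k\Delta_t^k\ge\Theta-3\delta_k|I_i|-2L/\eta_k .
\]
The rounds before $\tau$ outside the $m$ counted segments form at most $m+1$ intervals. Apply (i) to each of them and add. Since $\Theta-6L/\eta_k=L/\eta_k$, we obtain on $\mathcal G$
\[
\frac{\Gamma_{\tau-1}^k}{q_k}\ge\frac{(m-4)L}{\eta_k}-9\delta_k\sum_{t\le T}Z_t^k .
\]
On the other hand, $W_{\tau-1}<16\eps T$, so $\Gamma_{\tau-1}^k\le\Gamma_{\tau-1}+N\le16\eps T+Y+N$. Lemma~\ref{lem:phase}, \eqref{eq:awake} and $q_k\le1/8$ now give
\begin{equation}\label{eq:caught}
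\frac L{\eta_k}\E[m\mathbf 1_{\mathcal G}]\le\frac{22\eps T}{q_k}+9\eps T+\frac{4L}{\eta_k}\le\frac{24\eps T}{q_k}+\frac{4L}{\eta_k}.
\end{equation}

\emph{Conclusion.} Outside $\mathcal G$, use $R_\tau\le T$. Combining \eqref{eq:segments}, \eqref{eq:count} and \eqref{eq:caught} gives
\[
\E R_\tau\le2+\frac{7LS}{\eta_k}+\frac{28}{p_k}\Bigl(\frac{24\eps T}{q_k}+\frac{6L}{\eta_k}\Bigr).
\]
The lemma follows from $L\le C\ell_T$, $1/p_k\le C\ell_T2^k$, $1/q_k\le8k^2$, $\eps T\ge1$ and \eqref{eq:rates}.
\end{proof}

\subsection{Summing over phases}\label{app:sum}

Let $s_j$ be the probability that phase $j$ starts. Phase $j+1$ starts only if phase $j$ reaches its threshold. By Lemmas~\ref{lem:coupling} and~\ref{lem:phase}, phase $j$ contributes at most
\[
12\eps_jTs_j-12\eps_{j+1}Ts_{j+1}+2SH^2/\eps_j^3
\]
to the expected regret. The first two terms telescope, and the third decreases geometrically in $j$. For every $i\ge0$, the phases $j\ge i$ therefore contribute at most
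\begin{equation}\label{eq:late}
12\eps_iT+3SH^2/\eps_i^3 .
\end{equation}
Taking $i=0$ and using $H^2=\eps_0^4T$ bounds the total regret by $15S\eps_0T$.

Next, let $i$ be the least index with $\eps_i\ge\eps_0S^{1/4}$. Then $\eps_i\le2\eps_0S^{1/4}$ and $SH^2/\eps_i^3\le\eps_iT$. If $\eps_i>1$, the total regret is at most $T\le\eps_iT$. Otherwise $i\le\log_2T$, and \eqref{eq:late} is at most $15\eps_iT$. Each phase $j<i$ then contains the challenger $k=i-j$, whose radius is $\eps_i$. By Lemmas~\ref{lem:phase} and~\ref{lem:detect}, that phase contributes at most $C\ell_T^3\eps_iT$. There are $i$ such phases, so the total regret is at most $C\ell_T^4S^{1/4}\eps_0T$.

Finally, $\eps_0T=\sqrt H\,T^{3/4}$. Multiplying both bounds by $\Lambda$ undoes the normalization. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct the link, define two environments that it makes hard to distinguish, and bound the regret of each round. Let $m=1+\lfloor P/2\rfloor$, so that $S/2\le m\le T$. Split the horizon into at most $m$ consecutive blocks of length at most $n=\lceil T/m\rceil\le4T/S$. Put $\theta=(2n)^{-1/4}\le1$.

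\paragraph{The link.}
With $v=z/\theta$, let $\psi(z)=z(1+v^2)^{-\theta/2}$, and let $\rho$ be $-\psi/2$ clipped to $[-1,1]$. The clipping is inactive on a neighborhood of $[-2,2]$. The function $\psi$ is odd, $\psi'(0)=1$, and
\[
|\psi''(z)|=\frac{|v|\,(3+(1-\theta)v^2)}{(1+v^2)^{2+\theta/2}}\le\frac{3|v|}{1+v^2}\le\frac32 .
\]
Thus Assumption~\ref{ass:link} holds with $\gamma=1/2$ and $G=M=1$. Put $a=(1+v^2)/4\ge1/4$. The mean value theorem and $a^{-\theta/2}\le2$ give
\begin{equation}\label{eq:homogeneous}
\bigl|\psi(z/2)-2^{\theta-1}\psi(z)\bigr|
=\frac{|z|}2\Bigl[a^{-\theta/2}-\bigl(a+\tfrac34\bigr)^{-\theta/2}\Bigr]
\le\frac{\theta|v|}2\cdot\frac{3\theta}{1+v^2}\le\frac34\theta^2 .
\end{equation}

\paragraph{The losses.}
For $s\in\{-1,+1\}$, let $g_s(x)=sx_1/2+\sigma\norm x^2$. Both $g_s$ and $g_s/2$ are $1$-Lipschitz and $\sigma$-strongly convex on $\mathbb B_d$. Define $p\le1/2$ by $p/(1-p)=2^{\theta-1}$. Draw an independent uniform sign $s$ for each block. In each round of that block, independently set $f_t=g_s$ with probability $p$, and $f_t=g_{-s}/2$ otherwise. All draws are made before play.

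\paragraph{The sign stays hidden.}
Fix a query and write $z_s=g_s(w^+)-g_s(w^-)$, so that $|z_s|\le5/4$. Under the sign $s$, the bit has mean
\[
\mu_s=-\tfrac12\bigl[p\,\psi(z_s)+(1-p)\,\psi(z_{-s}/2)\bigr],\qquad|\mu_s|\le\tfrac58 .
\]
By \eqref{eq:homogeneous}, $\mu_s$ is within $\frac38\theta^2$ of $-\frac p2[\psi(z_{+1})+\psi(z_{-1})]$, which does not depend on $s$. The KL divergence between the two laws of the bit is at most their $\chi^2$ divergence, which is
\[
\frac{(\mu_{+1}-\mu_{-1})^2}{1-\mu_{-1}^2}\le\frac{9\theta^4/16}{39/64}\le\theta^4 .
\]
The history before a block is independent of its sign. By the chain rule, at any round of the block, the two laws of the learner's history and query have KL divergence at most $n\theta^4=1/2$. Their total variation distance is thus at most $1/2$. Let $\bar w_t$ be the midpoint of the query. It follows that $\Pr(s\,\bar w_{t,1}\ge0)\ge1/4$.

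\paragraph{The regret.}
Given $s$, the mean loss is $\bar f_s(x)=s\Delta x_1+\sigma'\norm x^2$, where $0\le\sigma'\le\sigma$ and
\[
\Delta=\frac p2-\frac{1-p}4=\frac{1-p}4(2^\theta-1)\ge\frac\theta{12}.
\]
In each block, let the comparator be a minimizer of $\bar f_s$ on $\mathbb B_d$. Its path length is at most $2(m-1)\le P$. Put $r=\min\{1,\Delta/(2\sigma)\}$. Evaluating $\bar f_s$ at $(-sr,0,\dots,0)$ gives $\min\bar f_s\le-\Delta r/2$.

Given the signs, $f_t$ is independent of the query of round $t$. By convexity, the conditional expected regret of that round is at least $\bar f_s(\bar w_t)-\min\bar f_s\ge0$. This is at least $\Delta r/2$ when $s\,\bar w_{t,1}\ge0$. The total expected regret is therefore at least
\[
\frac{T\Delta r}8\ge T\min\Bigl\{\frac\theta{96},\ \frac{\theta^2}{2304\,\sigma}\Bigr\}.
\]
Since $\theta\ge(S/(8T))^{1/4}$, this is the claimed bound on average over the random losses. Some realization of the losses and comparators has regret at least this average. \qed

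\end{document}
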